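# Sharp Discount Thresholds for Annealed Q-Value Iteration with Continuous Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polson and Sorensen (2011) replace the maximum in Bellman's equation by a Boltzmann average. They obtain geometric convergence at low temperature when optimal decisions are unique. We show how far this extends to decisions in $[0,1]^k$, with all integrals computed exactly. We consider smooth problems whose exact value iterates have unique, uniformly nondegenerate optimal decisions, with the same $m$ constraints binding at every state. If the controlled state is finite-dimensional and moves affinely, the worst-case low-temperature rate is $\beta\sqrt{(m+1)^{m+1}/(m+2)^m}$, where $\beta$ is the discount factor. For arbitrary transitions it is $\beta E|1+\alpha-G|$, where $G$ is a gamma variable with shape $\alpha=(k+m)/2$. When the relevant number is below one, the iteration converges geometrically. When it is above one, we construct a single smooth problem on which the iteration fails to converge at almost every state, at every sufficiently low temperature. With affine transitions, one binding constraint suffices for this once $\beta>\sqrt3/2$.

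Keywords: Bellman Equation, Simulated Annealing, Boltzmann Softmax, Continuous Decisions, Geometric Convergence, Fourier Stability.

## 1 Introduction

We study the annealed iteration of Polson and Sorensen (2011) in dynamic programs with a continuum of decisions. Their method averages $Q$-values under a density proportional to $e^{\lambda Q}$ instead of maximizing them, and it is proposed for discrete and continuous problems alike. Their theorem states that, with unique optimal decisions, the iterates converge geometrically for all large $\lambda$, whatever the discount factor. The proof relies on a gap between the best and second-best decisions. A continuum has no such gap, and the authors list higher-dimensional decision spaces as a direction for future work.

We show that the conclusion is false for continuous decisions, and we find the discount factor at which it breaks down in a class of *regular* problems. These are smooth problems with $k$ decision variables, of which the same $m$ are always optimally at a bound, and with uniformly nondegenerate optima. Put $\alpha=(k+m)/2$, let $G$ be a gamma variable with shape $\alpha$ and scale one, and define

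$$
\rho_{\rm aff}=\sqrt{\frac{(m+1)^{m+1}}{(m+2)^m}},\qquad \rho_{\rm gen}=E|1+\alpha-G|. \tag{1}
$$

For large $\lambda$, the worst-case rate over regular problems is $\beta\rho_{\rm gen}$. Over regular problems with affine transitions it is $\beta\rho_{\rm aff}$. Theorem 1 gives convergence when the rate is below one. Theorem 2 shows that the rate cannot be improved, and that above one no choice of $\lambda^*$ rescues the iteration. Some critical discount factors are:

| Decisions $k$ | Binding $m$ | Affine, $1/\rho_{\rm aff}$ | General, $1/\rho_{\rm gen}$ |
|---|---|---|---|
| 1 | 0 | 1 | 0.876 |
| 1 | 1 | 0.866 | 0.787 |
| 2 | 2 | 0.770 | 0.668 |
| 10 | 0 | 1 | 0.491 |
| 10 | 10 | 0.466 | 0.369 |

In high dimensions the two thresholds behave like $\sqrt{e/m}$ and $\sqrt{\pi/(k+m)}$. Regular affine problems with interior decisions converge for every $\beta<1$, even though a single annealed step need not be a contraction.

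The Boltzmann average is known to expand some distances (Littman, 1996). The closest earlier example is that of Asadi and Littman (2017), a finite problem with two fixed points at one particular temperature. Song et al. (2019) bound the distance from the iterates to the optimal values without establishing convergence. Pan et al. (2019) obtain convergence by sending $\lambda$ to infinity along the iterations. Lu et al. (2026) identify the fixed point under a condition involving the number of decisions. These results concern finite decision sets. We know of no earlier sharp threshold for continuous decisions, and of no example with unique optimal decisions that fails at all low temperatures.

Our approach treats the annealed operator as a numerical scheme with a signed kernel. The constant $\rho_{\rm gen}$ is the total variation of this kernel, and $\rho_{\rm aff}$ is its von Neumann amplification factor. The passage from Fourier bounds to maximum-norm bounds comes from the theory of difference schemes (Thomée, 1965, Brenner et al., 1975). The examples use potential-based shaping (Ng et al., 1999) and a standard bootstrap from linear to nonlinear instability (see Guo and Strauss, 1995).

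Section 2 defines the iteration and the class of problems. Section 3 proves convergence below the thresholds. Section 4 constructs the matching examples, and Section 5 concludes.

## 2 Bellman's Equation via Annealing

An agent in state $s$ chooses $d\in D=[0,1]^k$, receives a bounded utility $u(s,d)$, and discounts by $\beta\in(0,1)$. Write $PV(s,d)$ for the expected value of $V$ at the next state. All functions are measurable, and $\|\cdot\|$ is the supremum norm or the associated operator norm. Exact value iteration is

$$
\bar V_0=0,\qquad \bar Q_g=u+\beta P\bar V_g,\qquad \bar V_{g+1}(s)=\max_d\bar Q_g(s,d).
$$

### 2.1 The Annealed Iteration

For a bounded function $q$ on $D$, and with Lebesgue measure as the base measure, let

$$
p_\lambda^q=\frac{e^{\lambda q}}{\int_De^{\lambda q}},\qquad F_\lambda(q)=\int_Dq\,p_\lambda^q .
$$

The annealed iteration is

$$
V_0=0,\qquad V_{g+1}=T_\lambda V_g,\qquad T_\lambda V(s)=F_\lambda\big(u(s,\cdot)+\beta PV(s,\cdot)\big).
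$$

The functions $Q^{(g+1)}=u+\beta PV_g$ are the iterates of Polson and Sorensen, started at $Q^{(0)}=0$ and free of Monte Carlo error. For a constant $v$ we have $T_\lambda(V+v)=T_\lambda V+\beta v$.

### 2.2 Regular Problems

Write $s=(x,y)$, where $x$ lies in any measurable space and $y$ lies in a closed convex set $Y\subset\mathbb R^n$ with nonempty interior. We allow $n=0$. Split $d=(d^b,d^f)$ into its first $m$ coordinates and its remaining, free, coordinates. A problem is *regular* if the following conditions hold.

**(R1)** The functions $\bar Q_g$ are twice differentiable in $(y,d)$. Their first and second derivatives are bounded, and the second derivatives are uniformly continuous in $(y,d)$, all uniformly in $g$ and $x$.

**(R2)** For some $c_0>0$, each $\bar Q_g(s,\cdot)$ has a maximizer $d_g(s)\in\{0\}^m\times[c_0,1-c_0]^{k-m}$, and

$$
\bar V_{g+1}(s)-\bar Q_g(s,d)\ge c_0\big(\|d^b\|_1+|d^f-d_g^f(s)|^2\big)\qquad\text{for all }d\in D.
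$$

Condition (R2) is a quantitative form of uniqueness of the optimal decision.

A problem is *affine* if $x$ is an uncontrolled Markov chain and

$$
y'=A(x,x')\,y+B(x,x')\,d+b(x,x')\in Y,
$$

with $A$ and $B$ bounded. Budget equations with bounded random returns have this form.

### 2.3 Concave Problems

The usual concave models with interior solutions are regular. The argument below is in the spirit of Santos (1991).

**Proposition 1:** *Consider an affine problem with $Y$ compact. Suppose that $u$ has the smoothness required in (R1) and is strongly concave in $(y,d)$, uniformly in $x$. If the maximizers $d_g(s)$ stay in a compact subset of the interior of $D$, the problem is regular with $m=0$.*

**Proof:** By induction and the implicit function theorem, $\bar V_g$ is concave and twice continuously differentiable in $y$. Hence $\bar Q_g$ is uniformly strongly concave, which gives (R2).

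Let $\Pi_g(s)$ and $\Theta_g(s)$ be the quadratic forms of $-\nabla_y^2\bar V_g(s)$ and $-\nabla^2_{(y,d)}u(s,d_g(s))$. Differentiating the recursion twice gives

$$
\Pi_{g+1}(s)[\eta]=\min_\delta\big\{\Theta_g(s)[\eta,\delta]+\beta E\,\Pi_g(s')[A\eta+B\delta]\big\},
$$

where $s'$ is the next state under $d_g(s)$.

Each $A$ maps $Y-Y$ into itself, so it is nonexpansive in the norm with that unit ball. Taking $\delta=0$ therefore bounds $\Pi_g$ uniformly. The envelope theorem bounds the gradients in the same way. It follows that $(y,d_g(s))$ and $y'$ are $\Lambda$-Lipschitz in $y$ for a single $\Lambda$. It also follows that, at the minimizing $\delta$, the first term in braces is at least a fixed fraction $\vartheta\in(0,1)$ of the total.

Let $\omega_g(r)\ge0$ be the least number such that $\Pi_g(x,y)\le(1+\omega_g(r))\Pi_g(x,\tilde y)$ for all $x$ and $|y-\tilde y|\le r$. Define $\omega(r)$ likewise for $-\nabla^2u$. This function is bounded and tends to zero with $r$. Using at $y$ the $\delta$ that is optimal at $\tilde y$, we get

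$$
\omega_{g+1}(r)\le\omega(\Lambda r)+(1-\vartheta)\,\omega_g(\Lambda r).
$$

Since $\omega_0=0$, we have $\sup_g\omega_g(r)\le\sum_{j\ge0}(1-\vartheta)^j\omega(\Lambda^{j+1}r)$, which tends to zero with $r$. This gives (R1). ∎

## 3 Geometric Convergence Below the Threshold

Throughout this section the problem is regular. Limits are taken as $\lambda\to\infty$ and are uniform in $g$ and $s$.

### 3.1 Properties of the Annealing Kernel

Let a tilde denote centering under $p_\lambda^q$. Direct differentiation gives

$$
F_\lambda'(q)[h]=\int(1+\lambda\tilde q)\,h\,p_\lambda^q,\qquad
F_\lambda''(q)[h_1,h_2]=\lambda\int(2+\lambda\tilde q)\,\tilde h_1\tilde h_2\,p_\lambda^q. \tag{2}
$$

Let $w_{g,s}=(1+\lambda\tilde q)p_\lambda^q$ for $q=\bar Q_g(s,\cdot)$. The derivative of $T_\lambda$ at $\bar V_g$ is

$$
L_gh(s)=\beta\int_Dw_{g,s}\,Ph(s,\cdot).
$$

To describe the limit of this signed kernel, put

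$$
\mathcal Z=[0,\infty)^m\times\mathbb R^{k-m},\qquad c(z)=z_1+\dots+z_m+\tfrac12|z^f|^2,\qquad w=(1+\alpha-c)\,p,
$$

where $p$ is the probability density on $\mathcal Z$ proportional to $e^{-c}$. Under $p$, the variable $c$ is gamma with shape $\alpha$. Thus $\int w=1$ and $\int|w|=\rho_{\rm gen}$. For $k=1$ and $m=0$, $w$ is the fourth-order Gaussian kernel of density estimation (Wand and Schucany, 1990).

At $(s,d_g(s))$, let $\kappa_l=-\partial\bar Q_g/\partial d_l$ for $l\le m$, and let $H=-\nabla^2_{d^f}\bar Q_g$. By (R1) and (R2), the $\kappa_l$ and the eigenvalues of $H$ lie in a fixed compact subset of $(0,\infty)$. Define

$$
\Sigma_{g,s}={\rm diag}\big((\lambda\kappa_1)^{-1},\dots,(\lambda\kappa_m)^{-1},(\lambda H)^{-1/2}\big).
$$

**Lemma 1:** *(a) In the variable $z$ given by $d=d_g(s)+\Sigma_{g,s}z$, the signed density $w_{g,s}$ converges to $w$, both in $L^1$ and uniformly on compact subsets of $\mathcal Z$. Moreover, $\lambda(\bar V_{g+1}-T_\lambda\bar V_g)\to\alpha$.*

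*(b) There is a constant $C_1$ such that, for large $\lambda$, any constant $v$, and $\|h\|,\|h'\|\le1/\lambda$,*

$$
\|T_\lambda(\bar V_g+v+h)-T_\lambda(\bar V_g+v+h')-L_g(h-h')\|\le C_1\lambda\max(\|h\|,\|h'\|)\,\|h-h'\|.
$$

**Proof:** Let $c_\lambda(z)=\lambda(\bar V_{g+1}(s)-\bar Q_g(s,d))$. Its domain lies in $\mathcal Z$ and eventually contains any compact subset of $\mathcal Z$. Taylor's theorem and (R1) give $c_\lambda\to c$ on compact sets. Condition (R2) gives $c_\lambda\ge c_1c$ for a fixed $c_1>0$, so $(1+c_\lambda)e^{-c_\lambda}\le2e^{-c_1c/2}$.

In the variable $z$, the annealed density is proportional to $e^{-c_\lambda}$, and $1+\lambda\tilde q=1+Ec_\lambda-c_\lambda$. Dominated convergence proves (a).

For (b), changing $q$ by a constant plus a function of norm at most $1/\lambda$ multiplies $p_\lambda^q$ by at most $e^2$. By (a), $\lambda\int|\tilde q|\,p_\lambda^q$ is therefore bounded over all such perturbations of $\bar Q_g(s,\cdot)$. The second derivative in (2) is then $O(\lambda)\|h_1\|\|h_2\|$, and (b) follows. ∎

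**Lemma 2:** *The Fourier transform $\hat w(\xi)=\int e^{i\xi\cdot z}w(z)\,dz$ satisfies $\max|\hat w|=\rho_{\rm aff}$. The maximum is attained at $\xi_1=\dots=\xi_m=(m+1)^{-1/2}$, $\xi^f=0$. Also, $|\hat w(\xi)|\le C_k\prod_{l\le k}(1+\xi_l^2)^{-1/2}$.*

**Proof:** Put $\zeta_l=(1-i\xi_l)^{-1}$ for $l\le m$, $S=\sum_{l\le m}(1-\zeta_l)$ and $r=|\xi^f|^2/2$. The coordinates are independent exponential and normal variables under $p$, so

$$
\hat w(\xi)=e^{-r}(1+r+S)\prod_{l\le m}\zeta_l.
$$

Since $|S|\le m$, the last assertion follows.

Let $t_l=\xi_l^2/(1+\xi_l^2)$. Then $|\zeta_l|^2=1-t_l$ and ${\rm Re}(1-\zeta_l)=|1-\zeta_l|^2=t_l$. In particular $|1+S|\ge1$, and hence

$$
e^{-r}|1+r+S|\le e^{-r}(1+r)|1+S|\le|1+S|.
$$

This settles the case $m=0$. For $m\ge1$, let $t$ be the mean of the $t_l$. Cauchy–Schwarz gives $|S|^2\le m^2t$, and the arithmetic-geometric mean inequality then gives

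$$
|\hat w(\xi)|^2\le(1-t)^m\big(1+m(m+2)t\big).
$$

Equality holds when $r=0$ and $\xi_1=\dots=\xi_m$. The right side is largest at $t=1/(m+2)$, where it equals $\rho_{\rm aff}^2$. ∎

### 3.2 Products of Kernels

Over $t$ periods, the product kernel has total variation $\rho_{\rm gen}^t$. An affine state records only $n$ linear functions of the decisions, and this forces cancellation.

**Lemma 3:** *For every linear map $M:\mathbb R^{kt}\to\mathbb R^n$, the image $\nu$ of the signed measure $w^{\otimes t}$ under $M$ has total variation at most $C\,t^{n/2}\rho_{\rm aff}^t$. The constant $C$ depends only on $n$ and $k$.*

**Proof:** The case $M=0$ is trivial. Replacing $\mathbb R^n$ by the range of $M$, assume that $M$ has rank $n$. Choose $n$ columns whose determinant is largest in absolute value, and use them as the basis of $\mathbb R^n$. This does not change the total variation. By Cramer's rule, every entry of $M$ now lies in $[-1,1]$.

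The transform $\hat\nu(\xi)$ is the product of $\hat w$ over the $t$ blocks of $M^\top\xi$. The numbers $\xi_1,\dots,\xi_n$ occur among the coordinates of $M^\top\xi$, in at most $n$ blocks. Apply the decay bound of Lemma 2 to those blocks, and $|\hat w|\le\rho_{\rm aff}$ to the others. Then

$$
|\hat\nu(\xi)|\le C\rho_{\rm aff}^t\prod_{l\le n}(1+\xi_l^2)^{-1/2}.
$$

By Plancherel's theorem, $\nu$ has a density with $L^2$ norm $O(\rho_{\rm aff}^t)$. By Cauchy–Schwarz, its variation on the cube $[-at,at]^n$ is $O((at)^{n/2}\rho_{\rm aff}^t)$.

Since $\|Mz\|_\infty\le\|z\|_1$, the variation outside the cube is at most

$$
e^{-at/2}\Big(\int|w(z)|\,e^{\|z\|_1/2}dz\Big)^t.
$$

This is at most one for a suitable $a$ depending only on $k$. ∎

From now on, $\rho$ denotes $\rho_{\rm aff}$ when we work in the affine class and $\rho_{\rm gen}$ otherwise.

**Lemma 4:** *For every $R>\beta\rho$ there is a constant $K$ such that, for all large $\lambda$,*

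$$
\|L_{g+t-1}\cdots L_g\|\le KR^t\qquad\text{for all }g,t\ge0.
$$

**Proof:** Lemma 1 gives $\|L_g\|\le\beta\rho_{\rm gen}+o(1)$, which settles the general case. Suppose that the problem is affine.

We first record how the optimum moves with $y$. By (R1) and (R2), $|d_g(x,\tilde y)-d_g(x,y)|^2=O(|\tilde y-y|)$. So $\kappa_l$ and $H$ are uniformly continuous in $y$. Expanding the first-order condition for $d^f$ then gives

$$
d_g(x,\tilde y)=d_g(x,y)+J_{g,s}(\tilde y-y)+o(|\tilde y-y|) \tag{3}
$$

uniformly, with $J_{g,s}$ bounded. The first $m$ coordinates of every term in (3) are zero.

Fix $t$ and put $g_j=g+t-j$. Starting from $s_1=s$,

$$
L_{g+t-1}\cdots L_gh(s)=\beta^tE\int_{D^t}h(s_{t+1})\prod_{j=1}^tw_{g_j,s_j}(d^{(j)}).
$$

The integral is over the decisions $d^{(1)},\dots,d^{(t)}$, and the expectation is over the uncontrolled path $x_2,\dots,x_{t+1}$. Fix that path. Let $s_j^*$ be the states visited under the optimal rules $d_{g_j}$, and change variables recursively by

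$$
d^{(j)}=d_{g_j}(s_j^*)+J_{g_j,s_j^*}(y_j-y_j^*)+\Sigma_{g_j,s_j^*}z^{(j)}.
$$

This substitution is affine and block triangular, with Jacobian $\prod_j\det\Sigma_{g_j,s_j^*}$. The terminal state $y_{t+1}$ is exactly affine in $z=(z^{(1)},\dots,z^{(t)})$.

For $z$ in a compact subset of $\mathcal Z^t$, we have $y_j-y_j^*=O(\lambda^{-1/2})$. Hence $\Sigma_{g_j,s_j}^{-1}\Sigma_{g_j,s_j^*}\to I$. The error in (3) is $o(\lambda^{-1/2})$ and lies in the free coordinates, so

$$
\Sigma_{g_j,s_j}^{-1}\big(d^{(j)}-d_{g_j}(s_j)\big)=z^{(j)}+o(1).
$$

By Lemma 1, the signed density of $z$ converges to $w^{\otimes t}$ uniformly on compact subsets of $\mathcal Z^t$. Its $L^1$ norm is at most $(\rho_{\rm gen}+o(1))^t$, which tends to the norm of the limit. It therefore converges in $L^1$, uniformly in $g$, $s$ and the uncontrolled path.

Lemma 3 holds uniformly over linear maps, so

$$
\sup_g\|L_{g+t-1}\cdots L_g\|\le C\,t^{n/2}(\beta\rho_{\rm aff})^t+o(1).
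$$

Choose $t$ so that the first term is less than $R^t$, and then take $\lambda$ large. Any product splits into blocks of length $t$ and fewer than $t$ further factors of bounded norm. ∎

The constant $K$ cannot be dimension-free. If $y$ stores the last $t$ decisions, so that $n=kt$, nothing cancels for $t$ periods and the norm of the product tends to $(\beta\rho_{\rm gen})^t$.

### 3.3 Convergence

**Theorem 1:** *Consider a regular problem. Let $\rho=\rho_{\rm gen}$, or $\rho=\rho_{\rm aff}$ if the problem is affine. If $\beta\rho<R<1$, there are constants $\lambda^*$ and $C$ with the following property. For every $\lambda\ge\lambda^*$, the iterates converge to a solution $V_\infty$ of $V=T_\lambda V$, and*

$$
\|V_g-V_\infty\|\le CR^g\qquad\text{for all }g.
$$

**Proof:** Take $R_0\in(\beta\rho,R)$ and the corresponding $K$ from Lemma 4. Choose $\delta\in(0,1/2)$ with

$$
KC_1\delta\le(1-R_0)/2,\qquad R_0+2KC_1\delta\le R.
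$$

We first show that the iterates stay close to

$$
U_g=\bar V_g-\frac{\alpha(1-\beta^g)}{\lambda(1-\beta)}.
$$

By Lemma 1(a), $\|T_\lambda U_g-U_{g+1}\|\le\epsilon_\lambda/\lambda$ with $\epsilon_\lambda\to0$. Put $h_g=V_g-U_g$, so that $h_0=0$. As long as $\|h_g\|\le\delta/\lambda$, Lemma 1(b) gives

$$
\|h_{g+1}-L_gh_g\|\le(C_1\delta^2+\epsilon_\lambda)/\lambda.
$$

Summing these errors with Lemma 4, we obtain for large $\lambda$

$$
\|h_{g+1}\|\le\frac{K(C_1\delta^2+\epsilon_\lambda)}{\lambda(1-R_0)}\le\frac\delta\lambda.
$$

By induction, $\|h_g\|\le\delta/\lambda$ for all $g$.

Now let $\Delta_g=V_{g+1}-V_g$. For $\lambda\ge1$ we have $\|U_{g+1}-U_g\|\le C_2\beta^g$ with $C_2=\|u\|+\alpha$. Let $g_0$ be the first index with $C_2\beta^{g_0}\le\delta/\lambda$. It is positive for large $\lambda$. For $g\le g_0$,

$$
\|\Delta_g\|\le C_2\beta^g+2\delta/\lambda\le C_2(1+2/\beta)\beta^g.
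$$

For $g\ge g_0$, both $V_g$ and $V_{g+1}$ are within $2\delta/\lambda$ of $U_g$. Lemma 1(b) gives $\|\Delta_{g+1}-L_g\Delta_g\|\le2C_1\delta\|\Delta_g\|$. Lemma 4 and the discrete Gronwall inequality yield

$$
\|\Delta_g\|\le K(R_0+2KC_1\delta)^{g-g_0}\|\Delta_{g_0}\|.
$$

Since $\beta\le\beta\rho<R$, the two estimates give $\|\Delta_g\|=O(R^g)$, with a constant independent of $\lambda$. The iterates therefore converge at this rate. Their limit is a fixed point by continuity of $T_\lambda$. ∎

The $Q$-values converge at the same rate. Because $\rho_{\rm aff}=1$ when $m=0$, the problems of Proposition 1 converge for every $\beta<1$, at any prescribed rate above $\beta$ once $\lambda$ is large.

## 4 Application: An Adjustment Problem

To show that Theorem 1 is sharp, consider an agent who can move a position $y\in\mathbb R$ at the cost

$$
\gamma(d)=d_1+\dots+d_m+\tfrac12\sum_{l>m}(d_l-\tfrac12)^2,
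$$

while an uncontrolled variable $x\in[0,1]$ decays. Transitions and utility are

$$
x'=\frac x{1+x},\qquad y'=y+\psi(d),\qquad u(s,d)=-\gamma(d)+\beta\phi(s')-\phi(s). \tag{4}
$$

Here $\psi$ and $\phi$ are $C^\infty$, $0\le\psi\le\gamma$, $\phi$ has period one in $y$, and $|\partial_y\phi|\le1/2$. One may regard the state space as a compact cylinder.

Every such problem is regular, and the optimal decision is never to move. Indeed, write $x_g=x/(1+gx)$. Induction gives $\bar V_g(s)=\beta^g\phi(x_g,y)-\phi(s)$ and

$$
\bar Q_g(s,d)=-\gamma(d)+\beta^{g+1}\phi\big(x_{g+1},y+\psi(d)\big)-\phi(s)\le\bar V_{g+1}(s)-\gamma(d)/2,
$$

with equality at the unique zero of $\gamma$. Conditions (R1) and (R2) follow.

Let $T_\lambda^0$ be the annealed operator for $\phi=0$, acting on functions of $y$. Its iterates from zero are constants $v_g$. They satisfy $v_{g+1}=\beta v_g+F_\lambda(-\gamma)$, so they converge. For general $\phi$, induction gives

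$$
W_g(x,\cdot):=V_g(x,\cdot)+\phi(x,\cdot)=(T_\lambda^0)^g\,\phi(x_g,\cdot). \tag{5}
$$

When $\phi=0$, all the $L_g$ equal one convolution operator $L$. The waves $e_N(y)=e^{2\pi iNy}$ satisfy $Le_N=\mu_N(\lambda)e_N$, with $\mu_N$ smooth in $\lambda$. Given $r_0<\beta\rho$, we choose $\psi$ in each class so that

$$
\text{for every large }\lambda\text{, some integer }N\ge1\text{ has }|\mu_N(\lambda)|>r_0. \tag{6}
$$

### 4.1 Case I: Affine Adjustment

Take $\psi(d)=d_1+\dots+d_m$. This is irreversible adjustment at a proportional cost. By Lemma 1,

$$
\mu_N(\lambda)=\beta\,\hat w(2\pi N/\lambda,\dots,2\pi N/\lambda,0,\dots,0)+o(1),
$$

uniformly in $N$. Let $N$ be the integer nearest to $\lambda/(2\pi\sqrt{m+1})$. Lemma 2 gives $|\mu_N(\lambda)|\to\beta\rho_{\rm aff}$, which proves (6).

The mechanism is easiest to see when $k=m=1$. Then $w(z)=(2-z)e^{-z}$ has mass one, mean zero and second moment $-2$. Annealing therefore acts on long waves as a backward heat equation, and it can amplify a wave by a factor of $2/\sqrt3$ per step.

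### 4.2 Case II: Nonlinear Adjustment

Let $\tau\in(0,1/2)$, and let $\zeta$ be a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[\tau,1-\tau]$. Choose $0<\theta_l<e^{-\tau(l+1)^2}$ so that $1,\theta_1,\theta_2,\dots$ are linearly independent over the rationals. Set $\Psi(0)=0$ and

$$
\Psi(t)=\sum_{l\ge1}\theta_l\,\zeta\big(\tau^{-1}\log(1/t)-l\big),\qquad\psi=\Psi\circ\gamma.
$$

The decay of $\theta_l$ makes $\Psi$ smooth on $[0,\infty)$, with $0\le\Psi(t)\le t$. Call the interval on which the $l$th bump equals one the $l$th plateau.

Let $f(t)=(1+\alpha-t)t^{\alpha-1}e^{-t}/\Gamma(\alpha)$, so that $\int|f|=\rho_{\rm gen}$. By Lemma 1,

$$
\mu_N(\lambda)=\beta\int_0^\infty f(t)\,e^{2\pi iN\Psi(t/\lambda)}dt+o(1),
$$

uniformly in $N$.

Given $\epsilon>0$, choose $[t_0,t_1]\subset(0,\infty)$ carrying all but $\epsilon$ of the mass of $|f|$. Remove those $t$ for which $t/\lambda$ lies in no plateau, or in a plateau containing $(1+\alpha)/\lambda$. For $\lambda>e^\tau t_1$, the removed set has $dt/t$-measure at most $2\tau\log(t_1/t_0)+3\tau$. Since $t|f(t)|$ is bounded, we can fix $\tau$, independently of $\lambda$, so that this set has $|f|$-mass below $\epsilon$.

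Finitely many plateaus remain, and $f$ has a constant sign on the set of $t$ belonging to each. Kronecker's theorem (Hardy and Wright, 1979, Chapter 23) says that the vectors $(N\theta_1,\dots,N\theta_l)$, $N\ge1$, are dense modulo one. So some $N$ puts $e^{2\pi iN\Psi(t/\lambda)}$ within $\epsilon$ of the sign of $f(t)$ on the whole remaining set. Then $|\mu_N(\lambda)|\ge\beta\rho_{\rm gen}-O(\epsilon)-o(1)$, which proves (6).

### 4.3 Divergence and the Best Rate

**Theorem 2:** *Fix $k\ge1$ and $0\le m\le k$, and let $\rho$ be either constant in (1). In each case below there are a regular $C^\infty$ problem of the form (4), affine if $\rho=\rho_{\rm aff}$, and a number $\lambda_0$, such that the conclusion holds for every $\lambda\ge\lambda_0$.*

*(a) If $\beta\rho>1$, then at every state $s=(x,y)$ with $x>0$,*

$$
\limsup_gV_g(s)-\liminf_gV_g(s)\ge c_x/\lambda,
$$

*where $c_x>0$ does not depend on $\lambda$. In particular, $Q^{(g)}(s,d)$ has no limit for any $d$.*

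*(b) If $0<r<\beta\rho<1$, then $\limsup_g\|V_g-V_\infty\|^{1/g}>r$.*

**Proof:** In both parts we choose $r_0<\beta\rho<R$ and take $\psi$ satisfying (6). We then take $\lambda_0\ge1$ large enough for (6), and for Lemmas 1(b) and 4 applied to the problem with $\phi=0$.

Start $T_\lambda^0$ from a wave $h_0={\rm Re}(ae_N)$. Put $h_t=(T_\lambda^0)^th_0-v_t$ and $\mu=\mu_N(\lambda)$. As long as the earlier $h_l$ have norm at most $1/\lambda$, the two lemmas give

$$
\|h_t-{\rm Re}(a\mu^te_N)\|\le KC_1\lambda\sum_{l<t}R^{t-1-l}\|h_l\|^2. \tag{7}
$$

The potential $\phi$ supplies a sequence of such waves. Let $\chi$ be smooth, supported in $(-1,2)$ and equal to one on $[0,1]$. Set $\phi(0,y)=0$ and

$$
\phi(x,y)=\sum_{j\ge j_0}\chi(1/x-4j)\,{\rm Re}\big(a_je_{N_j}(y)\big).
$$

We will have $N_j\le j$ and $|a_j|$ bounded by a fixed geometrically decreasing sequence. Each derivative of the $j$th term is bounded by $|a_j|$ times a polynomial in $j$. So $\phi$ is $C^\infty$, and $|\partial_y\phi|\le1/2$ if $j_0$ is large.

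Fix $x>0$ and let $b=\lfloor1/x\rfloor$. Since $1/x_g=1/x+g$, equation (5) shows that for large $j$ and $g=4j-b$,

$$
W_g(x,\cdot)=(T_\lambda^0)^g\,{\rm Re}(a_je_{N_j}),\qquad W_{g+2}(x,\cdot)=v_{g+2}. \tag{8}
$$

*Part (a).* Choose $1<r_0<\beta\rho<R<r_0^2$. Take $\epsilon\in(0,1/6]$ with $120KC_1\epsilon\le r_0^2-R$. If $|\mu|>r_0$ and $\lambda|a\mu^g|\le3\epsilon$, we claim that

$$
\|h_t-{\rm Re}(a\mu^te_N)\|\le|a\mu^t|/10\qquad(0\le t\le g). \tag{9}
$$

Indeed, if this holds before time $t$, then $\|h_l\|\le2|a\mu^l|\le1/\lambda$ for $l<t$. The right side of (7) is then at most

$$
\frac{4KC_1\lambda\,|a\mu^t|^2}{r_0^2-R}\le\frac{|a\mu^t|}{10}.
$$

Thus arbitrarily small waves grow to size of order $1/\lambda$.

We now arrange for this to happen infinitely often at every $\lambda$. By (6) and continuity, $[\lambda_0,\infty)$ is the union of countably many compact intervals $I$ with $\max I\le2\min I$, each having an integer $N_I$ such that $|\mu_{N_I}|>r_0$ on $I$. Make a list in which every pair $(I,\sigma)$, with $\sigma\in\{1,i\}$, occurs infinitely often.

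To successive entries of the list, assign disjoint finite blocks of consecutive integers $j\ge\max(j_0,N_I)$. For $j$ in the block, set $N_j=N_I$ and choose an interval $I_j\subset I$ and a point $\lambda_j\in I_j$ such that

$$
\left|\Big(\frac{\mu_{N_j}(\lambda)}{\mu_{N_j}(\lambda_j)}\Big)^{4j}-1\right|\le\frac1{10}\qquad(\lambda\in I_j). \tag{10}
$$

Any interval of length at most $c_I/j$ will do, for some $c_I>0$. The harmonic series diverges, so the block can be made long enough for its intervals to cover $I$. Put

$$
a_j=\epsilon\,\sigma\,\lambda_j^{-1}\mu_{N_j}(\lambda_j)^{-4j}.
$$

For unassigned $j$, put $a_j=0$ and $N_j=1$. Then $|a_j|\le r_0^{-4j}$ and $N_j\le j$, as required. This fixes the problem.

Let $\lambda\ge\lambda_0$, and let $s=(x,y)$ with $x>0$. Choose $I$ containing $\lambda$, and write $N=N_I$ and $\mu=\mu_N(\lambda)$. Lemma 4 implies $|\mu|\le R$. For one $\sigma\in\{1,i\}$,

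$$
|{\rm Re}(\sigma\mu^{-b}e_N(y))|\ge|\mu|^{-b}/\sqrt2.
$$

Infinitely many $j$ assigned to this pair $(I,\sigma)$ have $\lambda\in I_j$. For these $j$ and $g=4j-b$, (10) gives

$$
a_j\mu^g=\epsilon\,\sigma\,\lambda_j^{-1}\mu^{-b}(1+\vartheta_j),\qquad|\vartheta_j|\le1/10.
$$

In particular $\lambda|a_j\mu^g|\le3\epsilon$. By (8) and (9),

$$
|W_g(s)-v_g|\ge\frac{\epsilon|\mu|^{-b}}{\lambda_j}\Big(\frac1{\sqrt2}-\frac1{10}-\frac{11}{100}\Big)\ge\frac{\epsilon R^{-b}}{5\lambda}.
$$

But $W_{g+2}(s)=v_{g+2}$, and $v_g$ converges. This proves the inequality in (a). The statement about $Q$-values follows from $Q^{(g+1)}(s,d)=u(s,d)+\beta V_g(s')$, since $x'>0$.

*Part (b).* Choose $\eta<1$ with $r<\eta\beta\rho$. Then choose $r_0<\beta\rho<R<1$ with $r<\eta r_0$ and $\eta R<r_0$. Put $a_j=\eta^{4j}$, and let $N_j\le j$ take every positive integer value infinitely often. Increase $\lambda_0$ so that Theorem 1 applies.

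Fix $\lambda\ge\lambda_0$ and $N$ as in (6). For sufficiently small $a>0$, induction in (7) gives $\|h_t\|\le2aR^t$ and

$$
\|h_t-{\rm Re}(a\mu^te_N)\|\le\frac{4KC_1\lambda}{R(1-R)}\,a^2R^t.
$$

Take $x=1$ and $g=4j-1$, with $N_j=N$ and $j\to\infty$. Since $\eta R<r_0$, this error is $o(a_jr_0^g)$. So $W_g(1,\cdot)$ is at distance at least $(1-o(1))\eta^{4j}r_0^g$ from every constant function. By (8), the limit of $W_g(1,\cdot)$ is constant. Hence

$$
\limsup_g\|V_g-V_\infty\|^{1/g}\ge\eta r_0>r.\qquad∎
$$

## 5 Conclusion

With continuous decisions, unique optimal decisions and a low temperature do not guarantee that annealed $Q$-value iteration converges. For regular problems the worst-case rate is $\beta\rho_{\rm gen}$, and affine transitions reduce it to $\beta\rho_{\rm aff}$. In the affine class, interior decision variables leave the rate unchanged, while each binding constraint lowers the critical discount factor. The failure occurs with exact integrals, so it is not a sampling effect.

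The oscillations we exhibit are of order $1/\lambda$, the same order as the annealing bias in Lemma 1. Our examples are deterministic, and we make no claim that the computations of Polson and Sorensen, which have log-normal shocks, are affected. We have not treated the boundary case $\beta\rho=1$. Nor does Theorem 1 cover constraints that bind in only part of the state space. Near the boundary of such a region the kernel varies on its own scale, and the Fourier argument no longer applies.
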